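# LIMIT LAWS AND EXACT CONSTANTS OF $r^{\rm th}$-MEAN CONVERGENCE IN ADAPTIVE FILTERING WITH BOUNDED, ONE-POINT MIXING NOISE

Claude

*Autonomous unpublished manuscript*

Rates of $r^{\rm th}$-mean convergence for the algorithm $h_{k+1}=h_k+k^{-\alpha}(b_k-A_kh_k)$ are available when the past of the noise is only assumed to be nearly independent of a *single* future variable. We ask which limit laws and which constants this hypothesis permits. To each non-increasing, summable mixing rate $\theta$ we attach an explicit integer-valued random variable $\Lambda$. For sequences bounded by one, we show that the conditional variance of every normalized weighted sum is dominated by $\Lambda$ in the increasing convex order. When $\theta$ is convex, the possible limits of partial-sum processes with uniformly small weights are exactly the continuous martingales whose variance rate is dominated in this way. Those of maximal variance all arise from weakly stationary $\pm1$ sequences. For convex $\theta$ with sufficient decay, and under Kouritzin's conditions for bounded $A_k$ (with $\lambda_{\min}>1/2$ if $\alpha=1$), this determines the limit laws of the filter error in its slowest direction and the best asymptotic constant in its rate of convergence.

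KEY WORDS: Adaptive filtering, mixing, moment bounds, invariance principle, convex order

## 1 INTRODUCTION

The linear adaptive filtering algorithm

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad \mu_k=k^{-\alpha},\quad 0<\alpha\le1,\tag{1}$$

estimates $h_*=[EA_1]^{-1}Eb_1$ from dependent data. Extending work of Watanabe [18], Kouritzin [12] showed that, in most cases, $E^{1/r}|h_k-h_*|^r\le c\mu_k^{1/2}$ follows from moment bounds for weighted sums of the data. One way in which he verified these bounds is Corollary 11(ii) of [12]: if $|\xi_l|\le1$, $E\xi_l=0$ and $r\ge2$, then

$$\Big\|\sum_l f_l\xi_l\Big\|_r^2\le24(r-1)\sum_{l\ge0}\tilde\alpha(l)^{2/r}\sum_lf_l^2 .\tag{2}$$

Two features of (2) are of interest here. The sequence need not be stationary. Moreover, $\tilde\alpha(l)$ bounds only the strong mixing coefficient between $\sigma\{\xi_1,\dots,\xi_j\}$ and the one variable $\xi_{j+l}$. We call this *one-point mixing*. It fixes the order of the error, so it is natural to ask what else it fixes. Which laws can $\mu_k^{-1/2}(h_k-h_*)$ approach, and what is the best constant $c$ for large $k$?

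Inequalities like (2) have been studied extensively. With $\theta=4\tilde\alpha$, the results of Dedecker and Doukhan [3] and Dedecker and Merlevède [4] give the constant $2(r-1)\sum\theta(l)^{2/r}$. Rio [15, 16] treats stationary sequences under weaker summability and obtains the constant $r-1$ for martingales. These are upper bounds, which do not identify the extremal value for a given rate. Limit theorems use further structure. Dedecker and Rio [6] assume strict stationarity and obtain mixtures of Gaussian laws. Finer deviation bounds use two future variables [5], and the refined error bounds for (1) in [2, 8] assume Markovian data.

In this note we answer the question for bounded noise and convex mixing rates. The main step converts the rate $\theta$ into a random variable $\Lambda$ which dominates every conditional variance, with no loss of constants. Covariance inequalities applied lag by lag do not give this domination; it comes from an inequality for three variables at a time. We then show that domination by $\Lambda$ is the *only* restriction on the limiting martingales. Consequently, asymptotic extremal problems for one-point mixing sequences become extremal problems for martingales. Solving the one for $r^{\rm th}$ moments gives the exact constant. For $r>2$ and non-constant $\Lambda$, this constant exceeds that of every strictly stationary sequence, although weakly stationary sequences attain it.

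Several ideas are borrowed. The three-variable inequality is the one underlying Bell's inequality [1]. The expansion used for $r^{\rm th}$ moments is that of [9, 12, 16]. Limit theorems in which the variance rate is confined pathwise to a given set are due to Peng [14] and Dolinsky, Nutz and Soner [7]; our constraint is instead on its distribution. Our extremal martingale is a rank-based diffusion, and the link between such diffusions and nonlinear parabolic equations is studied in [10].

Section 2 contains the assumptions, the results and three examples. Section 3 proves the limit theorems, using subsidiary results from Section 4 and moment bounds from Section 5.

## 2 MAIN RESULTS

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_r$ for the $L^r$ norm. The following condition is assumed throughout.

**(1)** The sequence $\theta(0)=1,\theta(1),\theta(2),\dots$ is non-negative, non-increasing and summable.

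We label our definitions for reference.

**(A)** $\mathcal C(\theta)$ is the class of real random sequences with $|\xi_j|\le1$, $E\xi_j=0$ and
$$\|E(\xi_{j+l}\mid\mathcal F_j)\|_1\le\theta(l)\quad\text{for all }j,l\ge1,\qquad\mathcal F_j=\sigma\{\xi_1,\dots,\xi_j\}.$$

**(B)** For $0\le p\le1$,
$$\Psi(p)=\inf_{L=1,2,\dots}\Big\{Lp+(L-1)\theta(L)+2\sum_{l\ge L}\theta(l)\Big\}=\int_0^pq(u)\,du .\tag{3}$$
Here $q$ is non-increasing with positive integer values (see Remark 1). The variable $\Lambda$ has the law of $q$ under Lebesgue measure on $(0,1)$.

**(C)** For non-negative random variables, $V\preceq V'$ means that $E(V-c)_+\le E(V'-c)_+$ for all $c\ge0$.

**(D)** Given $\xi$ and real weights $f_1,\dots,f_n$ with $\sum f_j^2=1$, put $S_k=\sum_{j\le k}f_j\xi_j$ and $t_k=\sum_{j\le k}f_j^2$. The *partial-sum process* is the polygon $W\in C[0,1]$ with $W(t_k)=S_k$.

**(E)** $\mathcal M(\Lambda)$ is the set of laws of continuous martingales $M$ on $[0,1]$ with $M_0=0$ and $\langle M\rangle_t=\int_0^tv_u\,du$, where $v_u\preceq\Lambda$ for almost every $u$.

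**(F)** Let $q_+(u)=q(u)$ and $q_-(u)=q(1-u)$. Let $g_\pm$ be the positive solution (Lemma 6) of
$$-g\,g''=q_\pm\ \text{ a.e. on }(0,1),\qquad g(0)=0,\quad g'(1)=0.\tag{4}$$
The variable $X_\pm$ is symmetric, and $|X_\pm|$ has the law of $g_\pm'$ under Lebesgue measure. We put $K_r=\|X_+\|_r$ for $r\ge2$ and $K_r=\|X_-\|_r$ for $1\le r<2$.

*Remark 1* (a) By the covariance inequality for bounded variables, the hypothesis of (2) with $\tilde\alpha=\theta/4$ implies $\xi\in\mathcal C(\theta)$. For symmetric $\pm1$ variables the two conditions coincide.

(b) Let $H(u)=\#\{l\ge0:\theta(l)>u\}$. Then
$$\int_0^pH(u)\,du=\sum_{l\ge0}\min\{p,\theta(l)\}\le\Psi(p)\le2\int_0^pH(u)\,du,\tag{5}$$
where the last bound follows by taking $L=H(p)$. Thus $\Psi(0+)=0$. Away from zero, $\Psi$ is a minimum of finitely many affine functions with positive integer slopes, which justifies (B).

Since $\Psi(p)=\min_c\{cp+E(\Lambda-c)_+\}$, we have
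$$V\preceq\Lambda\iff E[VY]\le\Psi(EY)\ \text{ for all }[0,1]\text{-valued }Y.\tag{6}$$
For the forward implication use $VY\le cY+(V-c)_+$, and for the converse take $Y=1_{\{V>c\}}$. In particular $H\preceq\Lambda\preceq2H$. Hence, for $r\ge2$, $E\Lambda^{r/2}<\infty$ if and only if $\sum l^{r/2-1}\theta(l)<\infty$, and $\|\Lambda\|_{r/2}\le2\sum\theta(l)^{2/r}$.

(c) If $\theta$ is convex, then $\Lambda$ is the mixing variable in Pólya's representation:
$$P(\Lambda=L)=L\{\theta(L-1)-2\theta(L)+\theta(L+1)\},\qquad\theta(l)=E(1-l/\Lambda)_+ .\tag{7}$$
Indeed, summation by parts shows that the first formula defines a law satisfying the second. For that law the expression in braces in (3) equals $Lp+E(\Lambda-L)_+$.

Our first result is not asymptotic.

**Proposition 2** *(i) If $\xi\in\mathcal C(\theta)$, $1\le s\le n$ and $\sum_{j=s}^nf_j^2=1$, then*
$$E\Big[\Big(\sum_{j=s}^nf_j\xi_j\Big)^2\,\Big|\,\mathcal F_s\Big]\preceq\Lambda .$$

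*(ii) Let $r>2$. The variables $|S_n|^r$, over all $\xi\in\mathcal C(\theta)$ and all weights as in (D), have bounded means if and only if $\sum l^{r/2-1}\theta(l)<\infty$. In that case they are uniformly integrable.*

The next result is the central one.

**Proposition 3** *(i) Let $W_n$ be partial-sum processes built from sequences $\xi^{(n)}\in\mathcal C(\theta)$ and weights with $\max_j|f^{(n)}_j|\to0$. Then $\{W_n\}$ is tight and all its limit laws belong to $\mathcal M(\Lambda)$.*

*(ii) Suppose $\theta$ is convex. Let $f_j>0$ satisfy $f_{j+1}/f_j\to1$ and $s_n^2:=\sum_{j\le n}f_j^2\to\infty$. For every $M$ with law in $\mathcal M(\Lambda)$ there is a $\xi\in\mathcal C(\theta)$ whose partial-sum processes, with weights $f_j/s_n$, converge in law to $M$ along a subsequence. If $EM_1^2=E\Lambda$, then $\xi$ can be taken $\pm1$-valued and weakly stationary, with covariance $\theta(l)$ and one-point mixing coefficient exactly $\theta(l)/4$.*

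**Proposition 4** *Let $r\ge1$ and $E\Lambda^{r/2}<\infty$.*

*(i) In Proposition 3(i), $\limsup_n\|W_n(1)\|_r\le K_r$. In the setting of Proposition 3(ii), equality holds for a weakly stationary $\pm1$ sequence with one-point mixing coefficient $\theta(l)/4$.*

*(ii) If $r>2$, then $K_r^2\le(r-1)\|\Lambda\|_{r/2}$. No smaller factor than $r-1$ is valid for all convex $\theta$.*

We return to (1), with $h_1$ non-random. Let $N_\alpha=\max\{\lceil2(1-\alpha)/\alpha\rceil,\lfloor4/(3\alpha)\rfloor\}$, fix $\delta>1+N_\alpha$, and put $r_0=\delta/(1+N_\alpha)$.

**(2)** The matrices $A_k$ are symmetric, positive semi-definite and uniformly bounded. Their common mean $A_*$ has smallest eigenvalue $\lambda>0$. We put $\kappa=2\lambda$ if $\alpha<1$ and $\kappa=2\lambda-1$ if $\alpha=1$, and assume $\kappa>0$.

**(3)** There is a $c$ such that each entry $\bar a_l$ of $\bar A_l=A_l-A_*$ satisfies $\|\sum f_l\bar a_l\|_\delta\le c(\sum f_l^2)^{1/2}$ for all finite sequences of real weights.

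**(4)** We have $b_k=A_kh_*+z_k$, where $Ez_k=0$, $|z_k|\le1$ and $\|E(e^Tz_{j+l}\mid z_1,\dots,z_j)\|_1\le\theta(l)$ for all unit vectors $e$. Moreover, $\sum l^{\delta/2-1}\theta(l)<\infty$.

**Proposition 5** *Assume Conditions 1–4. Let $e$ be a unit vector and $Y_k=(\kappa/\mu_k)^{1/2}e^T(h_k-h_*)$.*

*(i) Every limit law of $Y_k$ is the time-one marginal of a member of $\mathcal M(\Lambda)$, and*
$$\limsup_k\ \mu_k^{-1/2}\|e^T(h_k-h_*)\|_r\le\kappa^{-1/2}K_r\qquad\text{for }1\le r<r_0.\tag{8}$$

*(ii) Suppose $\theta$ is convex and $A_*e=\lambda e$. For any given $\{A_k\}$, each such marginal is a limit law of $Y_k$ for some noise satisfying Condition 4. For each $r\in[1,r_0)$, equality holds in (8) for a noise $z_k=\xi_ke$ with $\xi$ weakly stationary and $\pm1$-valued.*

We do not claim equality for non-convex $\theta$, nor that $K_r$ is a valid constant when the weights are not small. The following examples describe the extremal law and show where the usual Gaussian picture is recovered.

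*Example 1* For $|x|=g_\pm'(u)$, put $\gamma(x)=g_\pm(u)$ and $\sigma^2(x)=q_\pm(u)$. By (4),
$$X_\pm\text{ has density }\frac{\gamma}{2\sigma^2},\qquad\gamma'(x)=-\frac{x\,\gamma(x)}{\sigma^2(x)}.\tag{9}$$
The density therefore consists of Gaussian pieces. The piece proportional to $e^{-x^2/2L}$ has mass $P(\Lambda=L)$. Moving away from the origin, $L$ increases for $X_+$ and decreases for $X_-$.

If $\theta(l)=\rho^l$ with $0<\rho<1$, then $P(\Lambda=L)=L(1-\rho)^2\rho^{L-1}$, and the tail of $X_+$ is exponential:
$$-\log P(|X_+|>x)\sim x\sqrt{\log(1/\rho)} .$$
To see this, let $u=P(|X_+|>x)$. Since $\gamma(x)=E[|X_+|;|X_+|>x]$, we have $xu\le\gamma(x)\le K_ru^{1-1/r}$ for every $r>2$. Hence $G:=-\log\gamma\sim\log(1/u)$. As $q(u)\sim\log(1/u)/\log(1/\rho)$, (9) gives $GG'\sim x\log(1/\rho)$, and we integrate.

*Example 2* Let $\xi\in\mathcal C(\theta)$ be strictly stationary and the weights equal. By [6, Theorem 1], $W_n$ converges in law to $\sqrt\eta B$, where $B$ is a Brownian motion independent of the random variable $\eta$. Proposition 3(i) forces $\eta\preceq\Lambda$. If $r>2$, $E\Lambda^{r/2}<\infty$ and $\Lambda$ is not constant, it follows that
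$$\lim_n\|W_n(1)\|_r\le\|\sqrt\Lambda B_1\|_r<K_r .$$
For the strict inequality, apply Lemma 7 and (12) below to $\sqrt\Lambda B$. Equality would force $\sqrt\Lambda B_1$ and $X_+$ to have the same law. However, the first has a continuous density, while (9) has jumps.

*Example 3* Suppose in Proposition 3(i) that a second future variable is controlled: as $l\to\infty$,
$$\|E(\xi_{j+l}\xi_{j+l+i}\mid\mathcal F_j)-E\xi_{j+l}\xi_{j+l+i}\|_1\to0$$
uniformly in $j$, $i\ge0$ and $n$. This holds under ordinary strong mixing. In the notation of the proof below, $\operatorname{Cov}(Y,\xi_i\xi_j)$ is at most $2\theta(|i-j|)$ in modulus and is small when $\min\{i,j\}-k$ is large. Hence $\operatorname{Cov}(Y,D^2)\to0$. Every limit then has a non-random bracket and is Gaussian.

## 3 PROOF OF PROPOSITIONS 3, 4 AND 5

*Proof of Proposition 3(i)* Lemma 9 gives tightness and the uniform integrability of $\sup_tW_n(t)^2$. Let $W_n\Rightarrow M$ along a subsequence, and write $\Delta=\max_j|f_j^{(n)}|$.

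Fix $s<t$, and let $Y$ be a continuous $[0,1]$-valued functional of $W_n$ restricted to $[0,s]$. Let $k,k'$ be the least positive indices with $t_k\ge s$ and $t_{k'}\ge t$. Then $Y$ is $\mathcal F_k$-measurable, and $D=S_{k'}-S_k$ differs from $W_n(t)-W_n(s)$ by at most $2\Delta$. By (A), Proposition 2(i) and (6),
$$|E[YD]|\le\Delta\sum_l\theta(l),\qquad E[YD^2]\le(t_{k'}-t_k)\Psi(EY).$$
We pass to the limit and approximate measurable functionals by continuous ones. This shows that $M$ is a square-integrable martingale for its natural filtration $\mathcal F^M$, with
$$(t-s)^{-1}E[(M_t-M_s)^2\mid\mathcal F_s^M]\preceq\Lambda.\tag{10}$$

For $u$ in a dyadic interval $(s,t]$ of length $2^{-i}$, let $v^i_u$ be the left side of (10). The predictable processes $v^i$ are uniformly integrable on $[0,1]\times\Omega$. Hence a subsequence converges weakly in $L^1$ to a predictable $v\ge0$. For dyadic $s<t$ and bounded $\mathcal F_s^M$-measurable $Y$,
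$$E[Y(M_t^2-M_s^2)]=\lim_iE\Big[Y\int_s^tv_u^i\,du\Big]=E\Big[Y\int_s^tv_u\,du\Big].$$
Thus $\langle M\rangle_t=\int_0^tv_u\,du$. By weak lower semicontinuity, $\int_IE(v_u-c)_+du\le|I|\,E(\Lambda-c)_+$ for every interval $I$ and every $c\ge0$. Using rational $c$, we obtain $v_u\preceq\Lambda$ for almost every $u$. $\square$

*Proof of Proposition 3(ii)* Since $f_{j+1}/f_j\to1$, we have $f_n/s_n\to0$, and hence $\max_{j\le n}f_j/s_n\to0$.

*Step 1: Sequences with prescribed mixing coefficients.* Let $\Phi=\sum_{i\ge1}d_i\,i!$ be a formal series whose digits are independent, with $d_i$ uniform on $\{0,\dots,i\}$. Its residue modulo each $L$ is well defined and uniform. Call $j$ an *$L$-point* if $j\equiv\Phi\pmod L$. An $R!$-point is an $L$-point for every $L\le R$.

Let $L_0$ have the law of $\Lambda$ and be independent of $\Phi$, and let $a_0=1$. At each time $j\ge1$ we choose a length $L_j$ and an amplitude $a_j\in[0,1]$, and then a sign $\zeta_j$. The choices obey three rules.

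(a) The pair $(L_j,a_j)$ differs from $(L_{j-1},a_{j-1})$ only if $j$ is both an $L_{j-1}$-point and an $L_j$-point.

(b) Given $\Phi$, the variable $L_j$ has the law of $\Lambda$.

(c) If $j=1$ or $j$ is an $L_j$-point, then $\zeta_j$ is a fair sign independent of everything chosen so far, and we say that a *block* starts at $j$. Otherwise $\zeta_j=\zeta_{j-1}$.

Put $\xi_j=a_j\zeta_j$, and let $\mathcal G_j$ be generated by $\Phi$ and all choices up to time $j$. By (a), the amplitude and the end of a block are determined before its sign is drawn. Therefore $E\xi_j=0$ and
$$E(\xi_{j+l}\mid\mathcal G_j)=\xi_j\,1\{\text{there is no }L_j\text{-point in }(j,j+l]\}.$$
By (b) and (7), the event on the right has probability $E(1-l/\Lambda)_+=\theta(l)$. Hence $\xi\in\mathcal C(\theta)$. If all amplitudes equal one, then
$$E\xi_j\xi_{j+l}=\|E(\xi_{j+l}\mid\mathcal F_j)\|_1=\theta(l),$$
which gives the stated covariance and mixing coefficient.

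*Step 2: Discretization of $M$.* On an extended space, write $M=\int\sqrt v\,dB$ with $B$ a Brownian motion. For an integer $J$ and $0\le i<J$, put
$$V_0=E\Lambda,\qquad V_i=J\int_{(i-1)/J}^{i/J}v_u\,du\quad(i\ge1),\qquad Z_i=\sqrt J\,(B_{(i+1)/J}-B_{i/J}).$$
Then $V_i\preceq\Lambda$ by Jensen's inequality, and $Z_i$ is standard normal and independent of $(V_0,Z_0,\dots,V_i)$.

As $J\to\infty$, the step process equal to $V_i$ on $(i/J,(i+1)/J]$ converges to $v$ in $L^1(du\,dP)$. By Doob's inequality, the polygon $M^J$ with successive increments $(V_i/J)^{1/2}Z_i$ converges uniformly in probability to $M$.

By Strassen's theorem [17], $V_i\preceq\Lambda$ implies that there is a coupling with $E(\Lambda\mid V_i)\ge V_i$. Let $\nu_i(x,\cdot)$ be the conditional law of $\Lambda$ given $V_i=x$, and let $m_i(x)$ be its mean. If $EM_1^2=E\Lambda$, then $EV_i=E\Lambda$, and so $m_i(V_i)=V_i$.

For large $R$, define $\nu_i^R(x,\cdot)$ as follows. Draw from $\nu_i(x,\cdot)$. If the result exceeds $R$, replace it by an independent draw from the law of $\Lambda$ given $\Lambda\le R$. The average of $\nu_i^R(V_i,\cdot)$ is then exactly this conditional law. Its mean $m_i^R(V_i)$ tends almost surely to $m_i(V_i)$ as $R\to\infty$.

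*Step 3: The construction.* We proceed in stages, with increasing values of $R$. Suppose the sequence has been built up to a non-random time $n'$. Choose $J$, then $R$, then $n$, each large.

Off the event $G=\{L_0\le R\}$, leave the length and amplitude unchanged. On $G$ the current length is at most $R$. For $0\le i\le J$, let $\tau_i$ be the first $R!$-point $j>n'$ with $s_{j-1}^2\ge is_n^2/J$. For $i=0,\dots,J-1$ in turn, do the following.

- At time $\tau_i$, draw $V_i$ from its conditional law in Step 2, given the previously generated $V_0,Z_0,\dots,Z_{i-1}$.
- On $[\tau_i,\tau_{i+1})$, use the amplitude $a=(V_i/m_i(V_i))^{1/2}$. At each $R!$-point of this interval, draw a new length independently from $\nu_i^R(V_i,\cdot)$.
- Put $D_i=s_n^{-1}\sum_{\tau_i\le j<\tau_{i+1}}f_j\xi_j$. Let $Z_i$ be the standard normal variable obtained from $D_i$ by the randomized quantile transform, conditionally on $V_i$ and $\mathcal G_{\tau_i-1}$.

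Make no other changes up to time $n+R!$, when the stage ends.

Conditionally on $G$ and $\mathcal G_{n'}$, the vector $(V_i,Z_i)_{i<J}$ has exactly the law in Step 2. Hence, given $\Phi$ and $G$, each new length has the law of $\Lambda$ given $\Lambda\le R$. Off $G$ the length is still $L_0$. Thus rule (b) holds. Rule (a) holds because changes occur only at $R!$-points and involve only lengths at most $R$.

Given $V_i$ and $\mathcal G_{\tau_i-1}$, the variable $D_i$ is a sum of independent symmetric terms, one for each stretch of length $R!$. These terms are bounded by $R!\max_{j\le n+R!}f_j/s_n$, which tends to zero. Since $f_{j+1}/f_j\to1$, their total variance tends to $a^2m_i^R(V_i)/J$ as $n\to\infty$. The central limit theorem and convergence of quantile functions give, on $G$,
$$D_i-\big(a^2m_i^R(V_i)/J\big)^{1/2}Z_i\to0\quad\text{in probability}.$$

As $R\to\infty$, we have $P(G)\to1$ and $a^2m_i^R(V_i)\to V_i$. The first $n'+R!$ terms of $W_n$ are negligible as $n\to\infty$. Finally, Lemma 9 controls the oscillation of $W_n$ between the points $i/J$, uniformly over $\mathcal C(\theta)$.

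At the $k^{\rm th}$ stage we may therefore choose $J$, $R$ and $n$ so that the laws of $W_n$ and $M$ are within Prokhorov distance $1/k$. If $EM_1^2=E\Lambda$, all amplitudes equal one, and Step 1 gives the last assertion. $\square$

*Proof of Proposition 4* For $0\le a\le\infty$, let
$$\psi_a^+(x)=(|x|-a)_+^2,\qquad\psi_a^-(x)=x^2-\psi_a^+(x).\tag{11}$$
Differentiating twice verifies that
$$|x|^r=\tfrac12r(r-1)|r-2|\int_0^\infty a^{r-3}\psi_a^\pm(x)\,da,\tag{12}$$
with the upper sign for $r>2$ and the lower sign for $1<r<2$. Also, $x^2=\psi_0^+(x)$ and $|x|=\lim_{a\downarrow0}\psi_a^-(x)/(2a)$. Lemma 7 therefore gives $\|M_1\|_r\le K_r$ throughout $\mathcal M(\Lambda)$.

The variables $|W_n(1)|^r$ are uniformly integrable, by Lemma 9 if $r\le2$ and by Proposition 2(ii) if $r>2$. The upper bound in (i) follows from Proposition 3(i). Equality follows from Proposition 3(ii), applied to the martingale of Lemma 8.

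For (ii), let $g=g_+$. Integration by parts and Hölder's inequality give
$$\int_\varepsilon^1(g')^r\le(r-1)\int_\varepsilon^1q\,(g')^{r-2}\le(r-1)\|\Lambda\|_{r/2}\Big(\int_\varepsilon^1(g')^r\Big)^{1-2/r}.$$
Letting $\varepsilon\downarrow0$ proves the inequality.

For its sharpness, take $0<\beta<1/r$ and
$$g_\beta(u)=\frac{u^{1-\beta}}{1-\beta}-u,\qquad q_\beta(u)=\beta\Big(\frac{u^{-2\beta}}{1-\beta}-u^{-\beta}\Big).$$
This pair solves (4), and $q_\beta$ is decreasing and bounded away from zero. Let $q=\lceil Nq_\beta\rceil$, which corresponds to a convex $\theta$ through (7). Lemma 6 gives $g_+\ge\sqrt Ng_\beta$. Both functions are concave and vanish at zero, so $K_r\ge\sqrt N\|g_\beta'\|_r$ by weak majorization. On the other hand, $\|\Lambda\|_{r/2}\le N\|q_\beta\|_{r/2}+1$. Let $N\to\infty$ and then $\beta\uparrow1/r$. Since
$$\int_0^1(g_\beta')^r\sim\frac1{1-\beta r},\qquad\int_0^1q_\beta^{r/2}\sim\frac{(r-1)^{-r/2}}{1-\beta r},$$
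the ratio $\|g'_\beta\|_r^2/\|q_\beta\|_{r/2}$ tends to $r-1$. $\square$

*Proof of Proposition 5* Put $x_k=h_k-h_*$. By Proposition 2(ii), the components of $b_l-Eb_l$ also satisfy the bound in Condition 3. Under this bound and Conditions 2 and 3, Proposition 4 of [12] states that
$$\|x_k\|_{r_0}\le c\mu_k^{1/2}.\tag{13}$$

As in [12], write $x_k=u_k-w_k$, where $F_{j,k}=\mu_j\prod_{j<l<k}(I-\mu_lA_*)$ and
$$u_k=\prod_{l<k}(I-\mu_lA_*)\,x_1+\sum_{j<k}F_{j,k}z_j,\qquad w_k=\sum_{j<k}F_{j,k}\bar A_jx_j .$$
Choose $j_0$ with $\mu_{j_0}|A_*|<1$, and put $\pi_k=\prod_{j_0\le l<k}(1-\lambda\mu_l)$ and $f_j=\mu_j/\pi_{j+1}$. Then $f_{j+1}/f_j\to1$ and $|F_{j,k}|=\pi_kf_j$ for $j\ge j_0$. The initial term of $u_k$ and the matrices $F_{j,k}$ with $j<j_0$ are $O(\pi_k)$.

The sequence $\rho_k=\mu_k^{1/2}/\pi_k$ satisfies $\rho_{k+1}/\rho_k=1+(\kappa/2+o(1))\mu_k$. Hence $\rho_k\to\infty$, $\rho_{k+1}^2-\rho_k^2\sim\kappa f_k^2$ and $\rho_{k+1}-\rho_k\sim(\kappa/2)f_k\mu_k^{1/2}$. Summing, we obtain
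$$\pi_k=o(\mu_k^{1/2}),\qquad\pi_k^2s_{k-1}^2\sim\mu_k/\kappa,\qquad\pi_k\sum_{j<k}f_j\mu_j^{1/2}=O(\mu_k^{1/2}).\tag{14}$$

Let $\xi_j^{(k)}=e^TF_{j,k}z_j/(\pi_kf_j)$ for $j_0\le j<k$, and $\xi_j^{(k)}=0$ otherwise. By Condition 4, $\xi^{(k)}\in\mathcal C(\theta)$. By (14),
$$(\kappa/\mu_k)^{1/2}e^Tu_k=(1+o(1))\,s_{k-1}^{-1}\sum_{j<k}f_j\xi_j^{(k)}+o(1).\tag{15}$$
If $A_*e=\lambda e$ and $z_j=\xi_je$, then $\xi_j^{(k)}=\xi_j$ for $j_0\le j<k$. Both assertions will therefore follow from Propositions 3 and 4 once we show that $\|w_k\|_r=o(\mu_k^{1/2})$ for $r<r_0$.

By (13), (15) and Proposition 2(ii), $\|w_k\|_{r_0}=O(\mu_k^{1/2})$. By interpolation it suffices to treat $r=1$.

Split the sum defining $w_k$ into groups of $N$ consecutive indices, the last ending at $k-1$. Set aside a number of initial indices bounded in terms of $N$. On each remaining group, $f_j$ and $\mu_j$ vary by at most a factor of two. Let $p$ be conjugate to $r_0$, and put $\beta=\min\{1/2,1/p\}$.

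Consider a group beginning at $b$. Interpolation between Condition 3 and the uniform bound gives
$$\Big\|\sum_jF_{j,k}\bar A_j\Big\|_p\le CN^{1-\beta}\pi_kf_b .$$
By (1) and (13), $\|x_j-x_b\|_1\le CN\mu_b$ on the group. Replacing $x_j$ by $x_b$ and using Hölder's inequality, we obtain
$$\|w_k\|_1\le C\pi_k\sum_{j<k}f_j\big(N^{-\beta}\mu_j^{1/2}+N\mu_j\big)+C_N\pi_k ,$$
where $C$ does not depend on $N$. By (14), $\limsup_k\mu_k^{-1/2}\|w_k\|_1\le C'N^{-\beta}$. Now let $N\to\infty$. $\square$

## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

This section solves the martingale problem used in Proposition 4.

**Lemma 6** *Let $q$ be any integrable function on $(0,1)$ that is bounded below by a positive constant. There is a unique continuous $g$, positive on $(0,1]$, with $g(0)=0$ and $g'(u)=\int_u^1q/g$. It increases with $q$. Moreover, $g'$ decreases strictly from $\infty$ to $0$, and*
$$\int_0^u(g')^2=g(u)g'(u)+\int_0^uq .\tag{16}$$

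*Proof* For $c>0$, solve
$$g_c(u)=c-\int_u^1(w-u)\frac{q(w)}{g_c(w)}\,dw$$
leftwards from $u=1$, for as long as the solution stays positive. The solution increases with $c$. Let $I$ be the set of $c$ for which it is positive on all of $[0,1]$. This set is open and contains every $c$ with $c^2>4\int q$.

For $c\in I$ we have $cu\le g_c(u)\le c$ by concavity, and hence $c^2\ge\int_0^1wq(w)\,dw$. Thus $c_*=\inf I>0$, and $g=g_{c_*}$ satisfies $g(u)\ge c_*u$ on $(0,1]$. Since $c_*\notin I$, we have $g(0+)=0$.

Suppose $g,\tilde g$ are solutions for $q\le\tilde q$. Wherever $g>\tilde g$, the difference $g-\tilde g$ is strictly convex. It vanishes at $0$ and has zero derivative at $1$, so it cannot have a positive maximum. This proves monotonicity and uniqueness.

If $g'(0+)$ were finite, then $\int_0^1q/g$ would diverge, a contradiction. Finally, $g(u)g'(u)=\int_u^1q(w)g(u)/g(w)\,dw\to0$ as $u\downarrow0$, by dominated convergence. Integration by parts gives (16). $\square$

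In particular, $EX_\pm^2=E\Lambda$.

**Lemma 7** *If $M$ has law in $\mathcal M(\Lambda)$, then $E\psi_a^\pm(M_1)\le E\psi_a^\pm(X_\pm)$ for all $a\ge0$.*

*Proof* Fix a sign and omit it from the notation. Let $B_a$ be the closed set $\{|x|\ge a\}$ for the upper sign and $\{|x|\le a\}$ for the lower sign. Put
$$U(t,a)=E\psi_a(M_t),\qquad\bar U(t,a)=E\psi_a(\sqrt tX),\qquad p(t,a)=P(\sqrt tX\in B_a).$$
Since $\psi_a''=2\cdot1_{B_a}$ almost everywhere, Itô's formula and (6) give
$$U(t,a)-U(s,a)\le\int_s^t\Psi\big(P(M_u\in B_a)\big)\,du.\tag{17}$$

Let $b=a/\sqrt t=g'(u)$, so that $u=P(|X|>b)$. By (16),
$$\partial_tE\psi_a^+(\sqrt tX)=E\big[|X|(|X|-b)_+\big]=\int_0^uq_\pm .$$
For either sign, it follows that $\partial_t\bar U=\Psi(p)$.

For $\varepsilon>0$, the function $U-\bar U-\varepsilon t$ is continuous on $[0,1]\times[0,\infty]$. It is non-positive when $t=0$, $a=0$ or $a=\infty$, because $EM_t^2\le tE\Lambda$. Suppose it has a positive maximum at $(t,a)$.

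The function is continuously differentiable in $a$. One of its one-sided second derivatives in $a$ equals $2\{P(M_t\in B_a)-p(t,a)\}$: the left one for the upper sign, and the right one for the lower sign. Hence $P(M_t\in B_a)\le p(t,a)$. Since $B_a$ is closed and $M$ is continuous, (17) yields
$$\limsup_{s\uparrow t}\frac{U(t,a)-U(s,a)}{t-s}\le\Psi(p(t,a))=\partial_t\bar U(t,a).$$
Maximality requires this limit to be at least $\partial_t\bar U(t,a)+\varepsilon$, a contradiction. Thus $U\le\bar U$. $\square$

**Lemma 8** *For each sign, some $M$ with law in $\mathcal M(\Lambda)$ has $M_1$ distributed as $X_\pm$.*

*Proof* With $\sigma$ and $\gamma$ as in (9), consider
$$dY_s=-\tfrac12Y_s\,ds+\sigma(Y_s)\,dB_s .$$
Since $\sigma\ge1$, this equation has weak solutions [11, Section 5.5]. By (9), the derivative of its scale function is $\gamma(0)/\gamma\ge1$, and its speed density is proportional to $\gamma/\sigma^2$. The diffusion is therefore positive recurrent, and its invariant law is that of $X_\pm$.

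Let $\{Y_s,s\in\mathbb R\}$ be a stationary version, and put $M_t=\sqrt t\,Y_{\log t}$. On $(0,1]$ this is a local martingale with $d\langle M\rangle_t=\sigma^2(Y_{\log t})\,dt$, and $\sigma^2(Y_{\log t})$ has the law of $\Lambda$. It is thus a square-integrable martingale with $EM_t^2=tE\Lambda$. By Doob's inequality it extends continuously with $M_0=0$. $\square$

## 5 MOMENT BOUNDS FOR THE CLASS $\mathcal C(\theta)$

*Proof of Proposition 2(i)* Let $Y$ be $\mathcal F_s$-measurable with $0\le Y\le1$ and $EY=p$. Replace $\xi_j$ by zero for $j<s$, and put $c_{ij}=E[Y\xi_i\xi_j]$. By (A), $|c_{ij}|\le\theta(|i-j|)$. Also, $c_{ii}\le p$.

For $x,y,z\in[-1,1]$ we have
$$xy+yz\le1+xz .$$
Indeed, the inequality is affine in each variable and holds at the vertices of the cube. Fix $i$ and $L$, and let $1\le a<L$. Apply the inequality with $x=\pm\xi_{i-a}$, $y=\xi_i$ and $z=\pm\xi_{i-a+L}$. Multiplying by $Y$, taking expectations and choosing the signs, we obtain
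$$|c_{i,i-a}|+|c_{i,i-a+L}|\le p+\theta(L).$$
These $L-1$ pairs contain each $j$ with $0<|j-i|<L$ exactly once. Therefore
$$\sum_j|c_{ij}|\le p+(L-1)\{p+\theta(L)\}+2\sum_{l\ge L}\theta(l).$$
Minimizing over $L$, we find that every absolute row sum is at most $\Psi(p)$. Hence
$$E\Big[Y\Big(\sum_jf_j\xi_j\Big)^2\Big]\le\sum_{i,j}\tfrac12(f_i^2+f_j^2)|c_{ij}|\le\Psi(p),$$
and (6) completes the proof. $\square$

From now on, $\bar S=\max_{k\le n}|S_k|$.

**Lemma 9** *The variables $\bar S^2$, over all $\xi\in\mathcal C(\theta)$ and all weights as in (D), are uniformly integrable. For each $\varepsilon>0$,*
$$\lim_{h\downarrow0}\ \lim_{\Delta\downarrow0}\ \sup P\Big(\sup_{|t-s|\le h}|W(t)-W(s)|>\varepsilon\Big)=0,$$
*where the outer supremum is over $\mathcal C(\theta)$ and weights with $\max|f_j|\le\Delta$.*

*Proof* Let $S_k^*=\max\{0,S_1,\dots,S_k\}$ and $\Gamma_k=\{S_k^*>a\}$, where $a\ge0$. Proposition 1 of [6], which applies to any adapted, centered, square-integrable summands, states that
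$$E(S_n^*-a)_+^2\le4\sum_kE[f_k^2\xi_k^21_{\Gamma_k}]+8\sum_k\big\|f_k\xi_k1_{\Gamma_k}E(S_n-S_k\mid\mathcal F_k)\big\|_1 .$$
Since $\sum_k|f_kf_{k+l}|\le1$, (A) and (5) bound the right side by
$$8\sum_{l\ge0}\min\{P(\Gamma_n),\theta(l)\}\le8\Psi(P(\Gamma_n)).$$
The case $a=0$ gives $E(S_n^*)^2\le8E\Lambda$, so $P(\Gamma_n)\le8E\Lambda/a^2$ for $a>0$. Hence $E(S_n^*-a)_+^2\to0$ uniformly as $a\to\infty$. The same holds for $-\xi$, which proves the first assertion.

For the second, cover $[0,1]$ by $\lceil1/h\rceil$ intervals of length at most $h$. The weights involved in each have squared norm at most $h+2\Delta^2$. By the first assertion, applied to these weights, the probability of an oscillation exceeding $\varepsilon/3$ on one interval is $o(h)$, uniformly for $\Delta^2\le h$. $\square$

*Proof of Proposition 2(ii)* Suppose $E\Lambda^{r/2}<\infty$, and let $\phi(x)=(|x|-a)_+^r$ with $a\ge0$. Expand each $\phi(S_j)-\phi(S_{j-1})$ by Taylor's formula, and write $\phi'(S_{j-1})$ as the sum of its earlier increments. This gives
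$$\phi(S_n)=\sum_{i\le j}w_{ij}f_if_j\xi_i\xi_j,$$
where $w_{ij}$ is $\mathcal F_i$-measurable and $0\le w_{ij}\le\phi''(\bar S)$. Writing $w_{ij}=\int_0^\infty1_{\{w_{ij}>c\}}dc$, we obtain
$$|E[w_{ij}\xi_i\xi_j]|\le\int_0^\infty\min\{P(\phi''(\bar S)>c),\theta(j-i)\}\,dc .$$

Let $Q$ be the decreasing rearrangement of $\phi''(\bar S)$. By (5) and Hölder's inequality,
$$E\phi(S_n)\le\int_0^1qQ\le r(r-1)\Big(\int_0^{P(\bar S>a)}q^{r/2}\Big)^{2/r}\|\bar S\|_r^{r-2}.\tag{18}$$

Let $C_n\le\sqrt n$ be the supremum of $\|S_n\|_r$ over $\mathcal C(\theta)$ and all weights of length $n$ as in (D). Then
$$E|S_k-S_i|^r\le C_n^r(t_k-t_i)^{r/2}\qquad\text{for all }i<k\le n.$$
Since $r>2$, Theorem 1 of Móricz [13] converts this family of bounds into $\|\bar S\|_r\le c_rC_n$, where $c_r$ depends only on $r$. Now (18) with $a=0$ gives
$$C_n^2\le r(r-1)c_r^{r-2}\|\Lambda\|_{r/2}.$$
Thus $\|\bar S\|_r$ is uniformly bounded. Letting $a\to\infty$ in (18) proves uniform integrability.

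Conversely, suppose $\sum l^{r/2-1}\theta(l)=\infty$, so that $EH^{r/2}=\infty$ for $H$ as in Remark 1(b). Use Step 1 of Section 3 with amplitude one and a length that never changes and is distributed as $H$. The resulting sequence belongs to $\mathcal C(\theta)$, because $E(1-l/H)_+\le P(H>l)=\theta(l)$. With equal weights, $S_n$ converges in law to $\sqrt HZ$, where $Z$ is an independent standard normal variable. By Fatou's lemma, $E|S_n|^r\to\infty$. $\square$
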